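\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}[2]{\mathcal{K}\big(#1\,\|\,#2\big)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Bernstein--von Mises Theorem for
$\alpha$-Posteriors and Their Variational Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avella Medina, Montiel Olea, Rush and Velez proved that the $\alpha$-posterior of a possibly misspecified, locally asymptotically normal model is asymptotically Gaussian in total variation whenever it concentrates at rate $\sqrt n$. We prove their theorem in about a dozen lines. The rescaled $\alpha$-posterior is the product of a Gaussian density, a factor that is locally close to one, and an unknown constant. Earlier proofs estimate this constant, or remove it by conditioning and Jensen's inequality. We only ask whether it is larger or smaller than one: in either case, one of the two positive-part formulas for total variation lets us discard it. We also obtain their variational Bernstein--von Mises theorem from a single comparison that does not use posterior concentration, and we include the short calculation that gives their optimal $\alpha$.
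\end{abstract}

\section{Introduction}

Raising the likelihood to a power $\alpha$ before applying Bayes' rule is a common safeguard against a wrong model \citep{grunwald2017,bhattacharya2019,alquier2020}. For parametric models, \citet{amrv}, henceforth AMRV, determined the large-sample effect of doing so.\footnote{Statements, numbering and comments on proofs refer to the arXiv version of April 2021.} Their central result is a Bernstein--von Mises (BvM) theorem in total variation for the $\alpha$-posterior. It comes with a counterpart for the Gaussian mean-field approximation, and the two limits are then used to find the most robust value of $\alpha$.

The hypotheses of the BvM theorem say almost directly that the rescaled $\alpha$-posterior $\psi$ has the form $\psi=c\,e^{\rho}\varphi$, where $\varphi$ is Gaussian, $\rho$ is small on bounded sets, and $c$ is a normalizing constant. Most of the effort in the existing proofs goes into $c$. How much does one need to know about it?

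It is enough to know that either $c\ge1$ or $c\le1$. The total variation distance equals both $\int(\varphi-\psi)^+$ and $\int(\psi-\varphi)^+$. When $c\ge1$ the constant can be dropped from the first expression, and when $c\le 1$ it can be dropped from the second. The result is
\begin{equation}\label{eq:key}
\TV(\psi,\varphi)\le\max\Big\{\int(1\wedge|\rho|)\,\varphi,\ \int(1\wedge|\rho|)\,\psi\Big\}.
\end{equation}
The right side is small as soon as both densities put most of their mass where $\rho$ is small. This proves the BvM theorem (Theorem \ref{thm:1}).

For the variational approximation (Theorem \ref{thm:2}), the constant cancels when the objective is compared at two points. This shortens the proof and also closes a gap. The original argument uses posterior concentration, which is not a hypothesis of that theorem, and Section \ref{sec:example} shows that it does not follow from the hypotheses. For completeness we also derive the optimal $\alpha$ (Theorem \ref{thm:3}), whose original proof was already a short calculation.

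Theorems \ref{thm:1}--\ref{thm:3} are those of AMRV, with the same numbers and no added hypotheses. In particular, the model may be misspecified and the data may be dependent.

\subsection{Related Work}

The proofs of total variation BvM theorems closest to ours follow one of two routes. The first, in the tradition of Le Cam, is that of \citet[Theorem 10.1]{vdv1998} and \citet[Theorem 2.1]{kleijn2012}, and it is the one AMRV adapt. Both densities are renormalized on a ball. Their ratio is written as an average of the cross-ratio $\varphi(h)\psi(g)/\{\psi(h)\varphi(g)\}$, in which $c$ does not appear. Jensen's inequality yields a double integral, the cross-ratio is controlled uniformly in $(g,h)$, and the ball is allowed to grow. We keep only the last of these steps.

The second route first finds the limit of the normalizing constant, and then concludes as in \citet{scheffe1947}. \citet{miller2021} does this for generalized posteriors by dominated convergence. \citet{brunel2026} does it for log-concave posteriors by bounding the constant from both sides and then integrating $(\varphi-\psi)^+$. These papers have different hypotheses, and part of their work is to control tails, which in AMRV's theorem is done by assumption. The case $c\ge1$ of \eqref{eq:key} is essentially the closing step of this route. Pairing it with its mirror image makes the estimation of $c$ unnecessary.

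We claim no priority for an inequality as elementary as \eqref{eq:key}. It is close to the folklore bound $\TV(f/\!\int\! f,\,g/\!\int\! g)\le\int|f-g|/\max\{\int\! f,\int\! g\}$ and to the stability estimates of \citet{sprungk2020} and \citet{habeck2020}. The device of ordering two normalizing constants also occurs in AMRV's first technical lemma, where it serves the Jensen argument. The contribution here is to show that the case distinction can replace that argument altogether. We have not seen the theorem proved in this way. Extensions of the theorem to moments and to data-dependent $\alpha$, which we do not treat, are due to \citet{ray2023,ray2026}.

Variational BvM theorems for $\alpha=1$ were obtained by \citet{wang2019a,wang2019b}, and \citet{sheng2025} give a quantitative Wasserstein version for strongly log-concave posteriors. Our proof of Theorem \ref{thm:2} takes from AMRV the comparison with the projected Gaussian limit, the explicit Gaussian divergences, and the use of Pinsker's inequality. That the normalizing constant does not affect the minimization is the familiar fact behind the evidence lower bound \citep{blei2017}.

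\subsection{Organization}

Section \ref{sec:framework} sets up the framework. Section \ref{sec:bvm} states the two BvM theorems, and Section \ref{sec:robust} states the result on the optimal $\alpha$. Section \ref{sec:example} gives an example that separates the two BvM theorems, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} proves the theorems, Appendix \ref{app:example} verifies the example, and Appendix \ref{app:lemmas} proves the two lemmas. The complete proof of Theorem \ref{thm:1} consists of identity \eqref{eq:factor}, Lemma \ref{lem:tv} and Appendix \ref{app:thm1}.

\section{Notation and General Framework}\label{sec:framework}

\subsection{Notation and Definitions}

Write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$, and set $\log0=-\infty$ and $e^{-\infty}=0$. For a square matrix $B$, its determinant is $|B|$ and its diagonal part is $\diag(B)$. The $\mathcal N(\mu,\Sigma)$ density is $\phi(\cdot\,|\,\mu,\Sigma)$.

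Let $\psi$ and $\varphi$ be probability densities on $\R^p$. Since $\psi-\varphi$ integrates to zero, their total variation distance satisfies
\begin{equation}\label{eq:tv}
\TV(\psi,\varphi)\equiv\frac12\int|\psi-\varphi|=\int(\varphi-\psi)^+=\int(\psi-\varphi)^+ .
\end{equation}
Their Kullback--Leibler (KL) divergence is $\KL{\psi}{\varphi}\equiv\int\psi\log(\psi/\varphi)$. Neither quantity changes when the same invertible affine map is applied to both distributions.

We use two textbook facts, neither of which is needed for Theorem \ref{thm:1}. One is Pinsker's inequality, $2\,\TV(\psi,\varphi)^2\le\KL{\psi}{\varphi}$ \citep[Lemma 2.5]{tsybakov2009}. The other is that, for positive definite $S$ and $B$,
\begin{equation}\label{eq:gauss}
2\,\KL{\phi(\cdot\,|\,m,S)}{\phi(\cdot\,|\,b,B^{-1})}=(m-b)^\top B(m-b)+\tr(BS)-\log|BS|-p .
\end{equation}

\subsection{Statistical Model}

The data $X^n$ have density $f_{0,n}$. The symbols $\E$, $\Prob$, $o_P$ and $O_P$, and all limits in probability, refer to this density. The working model $\{f_n(\cdot\,|\,\theta):\theta\in\Theta\subseteq\R^p\}$ need not contain $f_{0,n}$. Let $\widehat\theta_n$ be its maximum likelihood estimator, and let the pseudo-true parameter $\theta^*$ be an interior point of $\Theta$ with
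\[
\Delta_n\equiv\sqrt n\,(\widehat\theta_n-\theta^*)=O_P(1).
\]
AMRV assume that $\Delta_n$ is asymptotically normal, which is stronger. The model satisfies the following stochastic local asymptotic normality condition.

\begin{assumption}\label{as:1}
For some positive definite matrix $V$, the remainder
\[
R_n(h)\equiv\log\frac{f_n(X^n\,|\,\theta^*+h/\sqrt n)}{f_n(X^n\,|\,\theta^*)}-h^\top V\Delta_n+\frac12h^\top Vh
\]
obeys $\sup_{h\in K}|R_n(h)|=o_P(1)$ for each compact $K\subset\R^p$.
\end{assumption}

\subsection{$\alpha$-posteriors and Their Variational Approximations}

Fix $\alpha>0$ and a prior density $\pi$, and extend the prior and the likelihood by zero outside $\Theta$. The $\alpha$-posterior is the probability density
\[
\pi_{n,\alpha}(\theta\,|\,X^n)\ \propto\ f_n(X^n\,|\,\theta)^\alpha\,\pi(\theta).
\]
Its Gaussian mean-field approximation $\widetilde\pi_{n,\alpha}(\cdot\,|\,X^n)=\phi(\cdot\,|\,\widetilde\mu_n,\widetilde\Sigma_n)$ minimizes $\KL{q}{\pi_{n,\alpha}(\cdot\,|\,X^n)}$ over Gaussian densities $q$ with diagonal covariance. (Degenerate Gaussians have infinite divergence and can be ignored.)

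As in AMRV, these objects are taken to be well defined: the $\alpha$-posterior is proper, $0<f_n(X^n\,|\,\theta^*)<\infty$, and suprema and minimizers are measurable. If the first two properties hold only on events whose probability tends to one, we may condition on those events, since this affects no hypothesis or conclusion below.

\section{Bernstein--von Mises Theorems}\label{sec:bvm}

Both proofs use the local parameter $h=\sqrt n(\theta-\theta^*)$. In this coordinate, the $\alpha$-posterior and its proposed limit $\phi(\cdot\,|\,\widehat\theta_n,(\alpha nV)^{-1})$ have densities
\[
\psi_n(h)\equiv n^{-p/2}\,\pi_{n,\alpha}(\theta^*+h/\sqrt n\,|\,X^n),\qquad
\varphi_n(h)\equiv\phi\big(h\,|\,\Delta_n,(\alpha V)^{-1}\big).
\]
The hypotheses of each theorem include $0<\pi(\theta^*)<\infty$, so we may define
\[
\rho_n(h)\equiv\alpha R_n(h)+\log\frac{\pi(\theta^*+h/\sqrt n)}{\pi(\theta^*)}\ \in[-\infty,\infty).
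\]
By the definition of $R_n$, the density $\psi_n(h)$ is proportional to $e^{\rho_n(h)}\exp(\alpha h^\top V\Delta_n-\frac\alpha2h^\top Vh)$, and the second factor is proportional to $\varphi_n(h)$. Hence
\begin{equation}\label{eq:factor}
\psi_n=c_n\,e^{\rho_n}\varphi_n\quad\text{on }\R^p,
\end{equation}
where $c_n\in(0,\infty)$ depends on the data but not on $h$.

\subsection{BvM for $\alpha$-posteriors}

The $\alpha$-posterior \emph{concentrates at rate $\sqrt n$ around $\theta^*$} if
\begin{equation}\label{eq:conc}
\E\int_{\|h\|>M_n}\psi_n(h)\,dh\to0\quad\text{for all nonrandom }M_n\to\infty .
\end{equation}

\begin{theorem}[AMRV, Theorem 1]\label{thm:1}
Let Assumption \ref{as:1} and \eqref{eq:conc} hold, and let $\pi$ be continuous and positive at $\theta^*$. Then
\[
\TV\Big(\pi_{n,\alpha}(\cdot\,|\,X^n),\ \phi\big(\cdot\,|\,\widehat\theta_n,(\alpha nV)^{-1}\big)\Big)\to0\quad\text{in probability.}
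\]
\end{theorem}

The proof is in Appendix \ref{app:thm1}. Each hypothesis has one role in \eqref{eq:key}. Assumption \ref{as:1} and the continuity of $\pi$ make $\rho_n$ small on balls. The bound $\Delta_n=O_P(1)$ keeps most of the mass of $\varphi_n$ in a large ball, and \eqref{eq:conc} does the same for $\psi_n$. Nothing needs to be known about $\rho_n$ outside the ball, because $1\wedge|\rho_n|$ is at most one.

\subsection{BvM for Variational Approximations}

A KL divergence involves $\rho_n$ on all of $\R^p$, so AMRV add an integrated condition. We state it in the local parameter.

\begin{assumption}\label{as:2}
Let $q_n=\phi(\cdot\,|\,m_n,S_n)$ be any sequence of Gaussian mean-field densities, possibly depending on the data, with $(m_n,S_n)=O_P(1)$. Then
\[
\int q_n(h)\log\frac{\pi(\theta^*+h/\sqrt n)}{\pi(\theta^*)}\,dh=o_P(1)
\quad\text{and}\quad
\int q_n(h)R_n(h)\,dh=o_P(1).
\]
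\end{assumption}

\begin{theorem}[AMRV, Theorem 2]\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that $(\sqrt n(\widetilde\mu_n-\theta^*),n\widetilde\Sigma_n)=O_P(1)$. With $\widetilde V\equiv\diag(V)$,
\[
\TV\Big(\widetilde\pi_{n,\alpha}(\cdot\,|\,X^n),\ \phi\big(\cdot\,|\,\widehat\theta_n,(\alpha n\widetilde V)^{-1}\big)\Big)\to0\quad\text{in probability.}
\]
\end{theorem}

The proof is in Appendix \ref{app:thm2}. AMRV first establish the representation
\begin{equation}\label{eq:rep}
\KL{q_n}{\psi_n}=\KL{q_n}{\varphi_n}+o_P(1)
\end{equation}
for sequences $q_n$ as in Assumption \ref{as:2}, and then treat the mean and the covariance separately. In view of \eqref{eq:factor}, proving \eqref{eq:rep} amounts to proving that $c_n\to1$ in probability, and this is where they use \eqref{eq:conc}. We work with a difference of two divergences, from which $\log c_n$ cancels. One inequality then handles the mean and the covariance together.

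\section{Misspecification Robustness Analysis}\label{sec:robust}

Building on \citet{gustafson2001}, AMRV score a reported posterior by its KL divergence from the correct one. With probability $\epsilon_n$ the working model is wrong. The correct posterior then comes from another model, with maximum likelihood estimator $\widehat\theta_{\mathrm{ML}}$, and it is approximated by $\phi(\cdot\,|\,\widehat\theta_{\mathrm{ML}},\Omega/n)$ for a positive definite $\Omega$. Otherwise the correct posterior is $\pi_{n,1}$. After every posterior is replaced by its Gaussian limit, the expected score is
\begin{align*}
r_n^*(\alpha;W)\equiv{}&\epsilon_n\,\KL{\phi(\cdot\,|\,\widehat\theta_{\mathrm{ML}},\Omega/n)}{\phi(\cdot\,|\,\widehat\theta_n,(\alpha nW)^{-1})}\\
&+(1-\epsilon_n)\,\KL{\phi(\cdot\,|\,\widehat\theta_n,(nV)^{-1})}{\phi(\cdot\,|\,\widehat\theta_n,(\alpha nW)^{-1})}.
\end{align*}
Here $W=V$ for the $\alpha$-posterior and $W=\widetilde V$ for its variational approximation. Let $\alpha_n^*$ and $\widetilde\alpha_n^*$ be the corresponding minimizers over $\alpha>0$.

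\begin{theorem}[AMRV, Theorem 3]\label{thm:3}
Let $\widehat\theta_{\mathrm{ML}}\to\theta_0$ in probability, with $d\equiv\theta_0-\theta^*\ne0$, and let $n\epsilon_n\to\varepsilon\in(0,\infty)$. Then, in probability,
\[
\alpha_n^*\to\frac{p}{p+\varepsilon\,d^\top Vd}<1,\qquad
\widetilde\alpha_n^*\to\frac{p}{\tr(\widetilde VV^{-1})+\varepsilon\,d^\top\widetilde Vd}<1 .
\]
\end{theorem}

The calculation in Appendix \ref{app:thm3} is essentially AMRV's. For the last strict inequality we use the coordinatewise variance comparison mentioned in their main text, which follows from Cauchy--Schwarz. Their appendix uses the arithmetic--geometric mean and Hadamard inequalities instead.

\section{Illustrative Example}\label{sec:example}

The following example is not used in any proof. It shows that Theorem \ref{thm:2}, as stated, cannot be reached through Theorem \ref{thm:1} or through \eqref{eq:rep}.

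Take $\Theta=\R$, $\alpha=1$ and a standard normal prior. Given $\theta$, we observe independent $Y_1,\dots,Y_n\sim\mathcal N(|\theta|,1)$ and one further independent variable $U$. This variable is uniform on $[0,1]$ if $\theta\ge0$ and uniform on $[0,2]$ if $\theta<0$. The data are generated with $\theta^*=1$. Writing $\bar Y$ for the sample mean, we have almost surely
\begin{equation}\label{eq:exlik}
f_n(X^n\,|\,\theta)\ \propto\ 2^{-\mathbf 1\{\theta<0\}}\exp\Big(-\frac n2\,(|\theta|-\bar Y)^2\Big).
\end{equation}
The maximum likelihood estimator $\widehat\theta_n=\bar Y^+$ is unique and asymptotically normal. Appendix \ref{app:example} checks all the hypotheses of Theorem \ref{thm:2}, with $V=1$.

By symmetry, the posterior gives mass exactly $1/3$ to $\{\theta<0\}$ for every $n$. So \eqref{eq:conc} fails, and $\TV(\psi_n,\varphi_n)\ge1/3-o_P(1)$. Pinsker's inequality then gives $\KL{\varphi_n}{\psi_n}\ge2/9-o_P(1)$, which contradicts \eqref{eq:rep} for $q_n=\varphi_n$. The variational approximation settles on the heavier mode and still has the limit asserted in Theorem \ref{thm:2}.

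\section{Concluding Remarks and Discussion}\label{sec:conclusion}

Both BvM theorems follow from the identity \eqref{eq:factor} with no estimate of its constant. In Theorem \ref{thm:1} the constant only decides which formula in \eqref{eq:tv} to use, and in Theorem \ref{thm:2} it cancels. Lemma \ref{lem:tv} uses no property of the Gaussian distribution, so it applies equally when a local expansion of the likelihood suggests another limiting shape.

The scope of the results is unchanged. Concentration remains a hypothesis of Theorem \ref{thm:1}, as it is in AMRV, and the example shows that it cannot be omitted. Theorem \ref{thm:3} still concerns divergences between Gaussian limits rather than between the posteriors themselves.

\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:1}}\label{app:thm1}

Let $\delta_n(k)\equiv1\wedge\sup_{\|h\|\le k}|\rho_n(h)|$. For fixed $k$, Assumption \ref{as:1} and the continuity of $\pi$ at $\theta^*$ give $\delta_n(k)=o_P(1)$. Since $\delta_n(k)\le1$, also $\E\,\delta_n(k)\to0$.

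Let $M_n$ be the largest $k\in\{1,\dots,n\}$ with $\E\,\delta_n(k)\le1/k$. The value $k=1$ always qualifies, and each fixed $k$ qualifies for all large $n$, so $M_n\to\infty$. Apply Lemma \ref{lem:tv} to \eqref{eq:factor} and use $1\wedge|\rho_n(h)|\le\delta_n(M_n)+\mathbf 1\{\|h\|>M_n\}$. This gives
\[
\E\,\TV(\psi_n,\varphi_n)\le\frac1{M_n}+\E\int_{\|h\|>M_n}\psi_n(h)\,dh+\E\int_{\|h\|>M_n}\varphi_n(h)\,dh .
\]
The second term tends to zero by \eqref{eq:conc}. The third equals $\Prob(\|\Delta_n+Z\|>M_n)$, where $Z\sim\mathcal N(0,(\alpha V)^{-1})$ is independent of the data, and it tends to zero because $\Delta_n+Z=O_P(1)$. Markov's inequality and the affine invariance of $\TV$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{app:thm2}

In the local parameter, the two densities to be compared are
\[
\widetilde q_n\equiv\phi\big(\cdot\,|\,\sqrt n(\widetilde\mu_n-\theta^*),n\widetilde\Sigma_n\big),\qquad
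q_n^*\equiv\phi\big(\cdot\,|\,\Delta_n,(\alpha\widetilde V)^{-1}\big).
\]
Assumption \ref{as:2} applies to both, so $\int\widetilde q_n\rho_n$ and $\int q_n^*\rho_n$ are $o_P(1)$. In particular, both integrals are finite with probability tending to one. On that event, \eqref{eq:factor} gives
\[
\KL{q}{\psi_n}=\KL{q}{\varphi_n}-\int q\rho_n-\log c_n\qquad\text{for }q\in\{\widetilde q_n,q_n^*\}.
\]
By optimality, $\KL{\widetilde q_n}{\psi_n}\le\KL{q_n^*}{\psi_n}$. Cancelling $\log c_n$ gives the second inequality below, and Lemma \ref{lem:proj} with $A=\alpha V$ and $b=\Delta_n$ gives the first:
\[
\lambda\,\KL{\widetilde q_n}{q_n^*}\le\KL{\widetilde q_n}{\varphi_n}-\KL{q_n^*}{\varphi_n}\le\int\widetilde q_n\rho_n-\int q_n^*\rho_n=o_P(1).
\]
The constant $\lambda>0$ depends only on $V$. Pinsker's inequality and affine invariance complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:3}}\label{app:thm3}

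By \eqref{eq:gauss}, $2r_n^*(\alpha;W)$ equals $\alpha\,a_n(W)-p\log\alpha$ plus terms free of $\alpha$, where
\[
a_n(W)\equiv n\epsilon_n(\widehat\theta_{\mathrm{ML}}-\widehat\theta_n)^\top W(\widehat\theta_{\mathrm{ML}}-\widehat\theta_n)+\epsilon_n\tr(W\Omega)+(1-\epsilon_n)\tr(WV^{-1})>0 .
\]
The unique minimizer is therefore $p/a_n(W)$. Since $n\epsilon_n\to\varepsilon$, $\epsilon_n\to0$ and $\widehat\theta_{\mathrm{ML}}-\widehat\theta_n\to d$ in probability, we have $a_n(W)\to\varepsilon\,d^\top Wd+\tr(WV^{-1})$ in probability. This gives both limits.

Because $d^\top Wd>0$, the limits are below one if $\tr(WV^{-1})\ge p$. For $W=V$ this is an equality. For $W=\widetilde V$, apply Cauchy--Schwarz to the $j$th columns of $V^{1/2}$ and $V^{-1/2}$ to get $V_{jj}(V^{-1})_{jj}\ge1$, and sum over $j$. \qed

\section{Technical Work for the Illustrative Example}\label{app:example}

We work on the event $\{0<\bar Y<2\}$, whose probability tends to one.

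\subsection{Verification of Assumptions \ref{as:1} and \ref{as:2}}

Put $\theta=1+h/\sqrt n$. By \eqref{eq:exlik}, with $V=1$,
\[
R_n(h)=(2n|\theta|\bar Y-\log2)\,\mathbf 1\{\theta<0\},\qquad
\log\frac{\pi(\theta)}{\pi(1)}=-\frac h{\sqrt n}-\frac{h^2}{2n}.
\]
If $\theta<0$, then $h^2>n$ and $n|\theta|\le\sqrt n\,|h|\le h^2$. Hence $|R_n(h)|\le5h^4/n$ for all $h$. Both assumptions follow, since Gaussian moments are polynomials in the mean and variance.

\subsection{Boundedness of the Variational Parameters}

Let $\xi\sim\mathcal N(\mu,\sigma^2)$, and let $\E_\xi$ and $\Prob_\xi$ refer to $\xi$ alone. Put $t\equiv\{n\,\E_\xi(|\xi|-\bar Y)^2\}^{1/2}$. Up to an additive constant, the variational objective is
\[
J(\mu,\sigma)=-\log(\sqrt n\,\sigma)+\frac{t^2}2+\frac{\mu^2+\sigma^2}2+\Prob_\xi(\xi<0)\log2 .
\]
It is continuous with compact sublevel sets in $\R\times(0,\infty)$, so it has a minimizer. Changing the sign of $\mu$ affects only the last term, so every minimizer has $\mu\ge0$.

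The density of $|\xi|$ is at most $1/\sigma$. Thus $\big||\xi|-\bar Y\big|>\sigma/4$ with probability at least $1/2$, which gives $\sqrt n\,\sigma\le6t$. For $\mu\ge0$ we have $\big||\xi|-\mu\big|\le|\xi-\mu|$, so Minkowski's inequality gives $\sqrt n\,|\mu-\bar Y|\le t+\sqrt n\,\sigma\le7t$. The same pointwise bound shows that $t\le1$ at $(\mu,\sigma)=(\bar Y,n^{-1/2})$. At a minimizer, therefore,
\[
\frac{t^2}2-\log(6t)\le J(\mu,\sigma)\le J(\bar Y,n^{-1/2})\le\frac12+\frac52+\log2<4,
\]
which forces $t<4$. As $\sqrt n(\bar Y-1)=O_P(1)$, we conclude that $(\sqrt n(\widetilde\mu_n-1),n\widetilde\Sigma_n)=O_P(1)$.

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:tv}
Let $\psi$ and $\varphi$ be probability densities with $\psi=c\,e^\rho\varphi$, where $c\in(0,\infty)$ and $\rho:\R^p\to[-\infty,\infty)$ is measurable. Then
\[
\TV(\psi,\varphi)\le\max\Big\{\int(1\wedge|\rho|)\,\varphi,\ \int(1\wedge|\rho|)\,\psi\Big\}.
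\]
\end{lemma}

\begin{proof}
If $c\ge1$, then $\psi\ge e^{-|\rho|}\varphi$, so $(\varphi-\psi)^+\le(1-e^{-|\rho|})\varphi$. If $c\le1$, then $\varphi\ge e^{-|\rho|}\psi$, so $(\psi-\varphi)^+\le(1-e^{-|\rho|})\psi$. In either case, use $1-e^{-|\rho|}\le1\wedge|\rho|$, integrate, and apply \eqref{eq:tv}.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $A$ be positive definite, let $D=\diag(A)$, and let $\lambda>0$ be the smallest eigenvalue of $D^{-1/2}AD^{-1/2}$. For $b\in\R^p$, put $\varphi=\phi(\cdot\,|\,b,A^{-1})$ and $q^*=\phi(\cdot\,|\,b,D^{-1})$. Then every $q=\phi(\cdot\,|\,m,S)$ with $S$ diagonal and positive definite satisfies
\[
\lambda\,\KL{q}{q^*}\le\KL{q}{\varphi}-\KL{q^*}{\varphi}.
\]
\end{lemma}

\begin{proof}
Let $u=m-b$ and $T=\tr(DS)-\log|DS|-p$. Then $T\ge0$, because $x-\log x-1\ge0$ for $x>0$. Since $S$ is diagonal, $\tr(AS)=\tr(DS)$, and \eqref{eq:gauss} gives
\[
2\,\KL{q}{q^*}=u^\top Du+T,\qquad 2\,\KL{q}{\varphi}=u^\top Au+T+\log\frac{|D|}{|A|}.
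\]
Taking $q=q^*$ shows that the last term is $2\,\KL{q^*}{\varphi}$. Finally, $u^\top Au\ge\lambda\,u^\top Du$ by the definition of $\lambda$, and $T\ge\lambda T$ because $D^{-1/2}AD^{-1/2}$ has unit diagonal and hence $\lambda\le1$.
\end{proof}

\end{document}
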